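\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,nameref,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\begin{flushleft}
{\Large\textbf{Weak polynomial-time heuristics for random $k$-SAT give Las Vegas algorithms of
average polynomial time at every lower density}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
An algorithm for random $k$-SAT may work on a small share of formulas, on most of them, or on all
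of them with a small average running time. We prove that for every fixed $k\ge3$ these guarantees
are equivalent, up to an arbitrarily small loss in clause density. Fix densities $\alpha<\beta$.
Suppose that, on random formulas of density $\beta$, some algorithm returns with probability $p$ an
assignment that violates at most $\nu$ clauses. Calling it as a black box, on formulas with slightly
more variables, we construct a Las Vegas algorithm for density $\alpha$ that solves every
satisfiable formula and refutes every unsatisfiable one. For every $\delta\in(0,1]$, on a random
formula with $n$ variables, it uses at most $(n2^{\nu}/(p\delta))^{C}$ steps and calls except with
probability $\delta$. Here $C$ depends only on $k$, $\alpha$ and $\beta$. So a polynomial-time
heuristic with inverse-polynomial success probability gives errorless average polynomial time, in
Levin's sense, at every lower density. With the known greedy algorithms, this covers random 3-SAT
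at every density below $3.52$. The same bound shows that if finding a solution takes exponential
time at one density, then at every higher density so does satisfying all but a small enough
constant fraction of the clauses.

\section*{Introduction}\label{sec:intro}

Algorithms for random $k$-SAT come with several kinds of guarantee. Let $F_n(\alpha)$ be a random
$k$-CNF formula with $n$ variables and $\lfloor\alpha n\rfloor$ clauses. The greedy algorithms that
reach density $3.52$ for $k=3$ are shown to succeed with probability bounded away from
zero~\cite{KKL06,HS03}. Other algorithms succeed with probability $1-o(1)$~\cite{FS96,Coj10}.
Dias~\cite{Dia26} shows that a run of randomised decimation succeeds with probability at least
$2^{-K}$, where $K$ measures the errors in its estimated marginals. If $K$ is logarithmic in
probability, he obtains a Las Vegas algorithm that takes polynomial time on all but a fixed
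fraction of formulas, with a degree that depends on that fraction. He observes that even this is
not established for the algorithms that reach $3.52$.

None of these guarantees says what happens on the exceptional formulas. Levin's notion of
\emph{average polynomial time}~\cite{Lev86,BT06} does. The algorithm must answer correctly on every
input, and its running time $T$ must satisfy $\E\,T^{c}=O(n)$ for some $c>0$. Equivalently, for
every $\delta$, it must finish in time polynomial in $n/\delta$ except with probability $\delta$.
For satisfiability this means refuting the rare unsatisfiable formulas, and controlling events of
every probability down to $e^{-\Theta(n)}$. Whether heuristics that may err can be made errorless
is a long-standing question for NP in general~\cite{Imp95,HS22}.

We show that for random $k$-SAT the weakest of these guarantees implies the strongest, at any lower
density (Theorem~\ref{thm:main}). Nothing is assumed about how the given heuristic works. It may,
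for example, refuse every formula that contains a short cycle. Renaming variables and adding
clauses never remove a cycle, so rerunning the heuristic on such modifications is not enough.

The reduction has two parts. The first feeds the input to the heuristic one variable at a time,
and tracks the probability that the heuristic succeeds when the remaining clauses are drawn at
random. Clauses that would lower this probability too much are withheld. The output is steered to
satisfy them by feeding other clauses. This satisfies every clause away from a few variables. The
second part repairs the remaining violations, at a decreasing sequence of scales. When a repair
fails, some literal of the formula is unusually predictable from the others. We satisfy its clause
with a different literal, so that later repairs cannot depend on it, and try again. The
coincidences then multiply, and this gives exponentially small failure probabilities.

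For the existence of solutions, the corresponding amplification is Friedgut's sharp threshold
theorem~\cite{Fri99}. The threshold was determined for large $k$ by Ding, Sly and Sun~\cite{DSS22}.
Recent preprints prove that it exists for every $k$~\cite{Car26,OAI26a} and identify
it~\cite{Pan26,AV26}. Several of them pass from $o(n)$ violated clauses to exact satisfiability at
a lower density~\cite{OAI26b,Pan26,AV26}. These arguments concern the set of all solutions, and
they use the fact that satisfiability is monotone. The success of an algorithm need not be. For
their own algorithm, Hajiaghayi and Sorkin~\cite{HS03} remark that one step of backtracking raises
the success probability to $1-o(1)$. Scott and Sorkin~\cite{SS10} describe the unsatisfiable
formulas below the pure literal threshold, and decide satisfiability in expected polynomial time
at sufficiently small densities.

Classical hardness amplification changes the problem by combining many instances~\cite{Yao82,OD04}.
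Hirahara and Shimizu~\cite{HS23,HS24} amplify within natural dense problems, such as planted
clique. Applebaum~\cite{App17} derives exponential hardness of approximation from exponential
hardness of search, under a smoothness assumption on the formulas.

We borrow several ideas. Steering a black box by Monte Carlo estimates of conditional success
probabilities is the method of computational concentration of measure~\cite{EMM20}. Our entropy
budget is the superadditivity argument used for parallel repetition~\cite{Raz98}. Paying for short
clauses with full ones goes back to Friedgut~\cite{Fri99} and was developed by
Carenini~\cite{Car26}. Splitting the clauses at a variable by sign is used in~\cite{OAI26b}. The
closure of a partial assignment is a standard device of proof complexity~\cite{AHI05}, and our
count of failed repairs is in the spirit of entropy compression~\cite{Mos09}.

The results, for every fixed $k\ge3$, are as follows.
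\begin{enumerate}[label=(T\arabic*)]
\item \emph{A black-box reduction} (Theorem~\ref{thm:main}). Success probability $p$ with $\nu$
  violated clauses at density $\beta$ gives an errorless algorithm at any fixed $\alpha<\beta$. Its
  cost is polynomial in $n$, $2^\nu$, $1/p$ and $1/\delta$, except with probability $\delta$.
\item \emph{One algorithmic threshold} (Corollary~\ref{cor:threshold}). Polynomial time with
  inverse-polynomial success probability, polynomial time with high probability, and errorless
  average polynomial time in the satisfiable phase all reach the same supremum of densities. For
  $k=3$ it is at least $3.52$.
\item \emph{Exact and approximate search at exponential time} (Corollary~\ref{cor:gap}).
  Exponential hardness of finding a solution implies exponential hardness of finding a
  near-solution, even with exponentially small probability, at every higher density.
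\item \emph{Weaker hypotheses for decimation} (Corollary~\ref{cor:K}). Logarithmic $K$ on an
  inverse-polynomial fraction of formulas gives average polynomial time at every lower density.
\end{enumerate}

Every implication loses some density, and the exponent we obtain grows quickly as $\alpha$
approaches $\beta$, so the reduction is not practical. Average polynomial time is weaker than
expected polynomial time, which we do not claim. We do not raise the density $3.52$, and we do not
settle the conjecture of~\cite{Dia26}.

Section~``\nameref{sec:main}'' states the theorem and proves the basic tools.
Section~``\nameref{sec:stars}'' gives the first part of the reduction.
Sections~``\nameref{sec:closed}'' and~``\nameref{sec:repair}'' give the second.
Section~``\nameref{sec:cons}'' derives the corollaries.

\section*{Las Vegas algorithms from weak solvers}\label{sec:main}

Fix $k\ge3$ and $0<\alpha<\beta$. A clause is an ordered $k$-tuple of literals. It is \emph{proper}
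if its variables are distinct, and it \emph{meets} a set of variables if it contains one of them.
$F_n(\alpha)$ is a list of $m=\lfloor\alpha n\rfloor$ independent uniform proper clauses on
$n\ge k$ variables. Logarithms are natural. The letter $C$ denotes constants that depend only on
$k,\alpha,\beta$ and may change between occurrences. Fix rationals $\alpha_1\in(\alpha,\beta)$ and
$\epsilon>0$ with $(1+2\epsilon)^k\alpha_1<\beta$, and put $N=\lceil(1+\epsilon)n\rceil$.

\begin{definition}[Weak solver]
A randomised algorithm $\A$ is a \emph{$(p,\nu)$-solver} for $F_N(\beta)$ if, with probability at
least $p>0$ over the formula and its coins, it returns an assignment that violates at most $\nu$
clauses. The \emph{cost} of an algorithm that calls $\A$ is its number of steps, with each call
counted as one step.
\end{definition}

\begin{theorem}[Amplification]\label{thm:main}
There are a constant $C$ and a randomised algorithm, which calls $\A$ on formulas with $N$
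variables, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\A$ and every formula with $n$ variables and $m$ proper clauses, it returns a
  solution or correctly reports that there is none.
\item If $\A$ is a $(p,\nu)$-solver for $F_N(\beta)$ and the input is $F_n(\alpha)$, then for every
  $\delta\in(0,1]$,
  \[
    \Pr\Bigl[\text{cost}>\Bigl(\frac{n\,2^{\nu}}{p\,\delta}\Bigr)^{C}\Bigr]\le\delta .
  \]
\end{enumerate}
\end{theorem}

We prove this one value of $\delta$ at a time. For an integer $w$ with $1\le w\le x_0n$, write
\[
  x=w/n,\qquad \Lambda=w\log(n/w).
\]
The constant $x_0>0$ is chosen after all the others, and every estimate below assumes that it is
small enough. In particular $n\ge1/x_0$ is large and $\Lambda\ge\log n$.

\begin{theorem}[One scale]\label{thm:scale}
There is an algorithm that, given $F$ and $w$, has cost at most $e^{C\Lambda}$ and returns a
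solution of $F$, or an unsatisfiable subformula on at most $45w$ variables, or \textsc{fail}. If
$\A$ is a $(p,\nu)$-solver for $F_N(\beta)$ with $\nu+\log(1/p)\le\Lambda$, then on $F_n(\alpha)$
it returns \textsc{fail} with probability at most $Ce^{-\Lambda}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:scale}]
Run the algorithm with $w=1,2,4,\dots$ up to $x_0n$, stopping at the first answer. If there is
none, search exhaustively. This gives (a). Let $L=\nu+\log(1/p)+\log(Cn/\delta)$. The first run has
$\Lambda=\log n\le L$, and doubling $w$ at most doubles $\Lambda$. If some run has $\Lambda\ge L$,
the first such run has $\Lambda\le2L$ and fails with probability at most $\delta$. The cost up to
its end is at most $e^{CL}$. If no run has $\Lambda\ge L$, then $n\le CL$, and the whole algorithm
costs at most $e^{CL}$.
\end{proof}

From now on $\A$ satisfies the hypothesis of Theorem~\ref{thm:scale}. A \emph{Poisson multiset of
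intensity $\gamma$} on a finite set gives its elements independent Poisson multiplicities of mean
$\gamma$. We write $+$ for the union of multisets. We treat sampling from Poisson and uniform laws
as exact, since an error of $e^{-n^2}$ per sample changes nothing. Let $\phi(X)=X\log X-X+1$.

\begin{lemma}[Entropy budget]\label{lem:budget}
Let $R$ be a Poisson multiset of intensity $\gamma$, let $g$ map multisets to $[0,1]$, and put
$h(I)=\E\,g(I+R)$. If $h(I)>0$, then at most $30\gamma^{-1}\log(1/h(I))$ elements $c$ have
$h(I+c)<\frac34h(I)$.
\end{lemma}

\begin{proof}
Reweight the law of $R$ by $g(I+R)/h(I)$. The relative entropy of the new law with respect to the
old one is at most $\log(1/h(I))$. The old law is a product, so this is at least the sum of the
relative entropies of the single multiplicities. A Poisson variable $Y$ of mean $\gamma$ satisfies
$\E[Yf(Y)]=\gamma\E f(Y+1)$. Hence the new mean multiplicity of $c$ is $\gamma X_c$, where
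$X_c=h(I+c)/h(I)$. By the variational formula, its relative entropy is at least
$\sup_s\{s\gamma X_c-\gamma(e^s-1)\}=\gamma\phi(X_c)$. Finally, $\phi>1/30$ on $[0,3/4]$.
\end{proof}

Our algorithms use ratios of probabilities that can be simulated. They read these ratios from a
\emph{table}. Given a constant $C_*$, an entry is \emph{accurate} if its error is at most
$1/(100k)$ or the denominator of its ratio is below $e^{-C_*\Lambda}$. An entry is estimated from
$e^{C\Lambda}$ fresh simulations when it is first read, and is then stored. By Hoeffding's
inequality it is inaccurate with probability at most $e^{-n^2}$.

Imagine all entries drawn in advance, and the inaccurate ones replaced by their true values. A run
of cost $e^{C\Lambda}$ notices the replacement with probability at most $e^{C\Lambda-n^2}$. We may
therefore analyse each algorithm with a fixed accurate table that does not depend on its input. In
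each use, $C_*$ is taken large enough to cover all the denominators that occur in the analysis.

\begin{definition}[Forcing]\label{def:force}
A \emph{checked solver} on a set $V$ of variables is a randomised map that takes a multiset of
proper clauses on $V$, and returns either \textsc{fail} or an assignment that satisfies them. Let
$R$ be a Poisson multiset of such clauses, of intensity $\gamma\ge n^{1-k}/C$. A \emph{state} is a
pair $(I,E)$ of a multiset of clauses and a set of literals on $V$. Its \emph{value} $h(I,E)$ is
the probability that the solver, run on $I+R$, returns an assignment that makes all of $E$ true.

A literal $a$ on $V$ is \emph{frozen} at $(I,E)$ if there is no clause $c$ for which the table
entry of $h(I+c,E\cup\{a\})/h(I,E)$ is at least $1/(2k)$. Otherwise, to \emph{force} $a$ is to move
to $(I+c,E\cup\{a\})$ for the first such $c$.
\end{definition}

\begin{lemma}[Few literals are frozen]\label{lem:force}
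Suppose $h(I,E)\ge e^{-C_*\Lambda}$, and let $u=1+\log(1/h(I,E))$.
\begin{enumerate}[label=(\alph*)]
\item Forcing a literal multiplies the value by at least $1/(3k)$.
\item If $h(I+c,E)\ge\frac34h(I,E)$, then some literal of $c$ is not frozen at $(I,E)$.
\item At most $Cn(u/n)^{1/k}$ literals are frozen at $(I,E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the accuracy of the table. For (b), every assignment returned on $I+c+R$
satisfies $c$. So some $a\in c$ has $h(I+c,E\cup\{a\})\ge\frac{3}{4k}h(I,E)$. For (c), any $f\ge2k$
frozen literals form at least $(f-2k)^k$ proper clauses. By (b) and Lemma~\ref{lem:budget},
$(f-2k)^k\le30u/\gamma$.
\end{proof}

\section*{Satisfying all clauses away from a few variables}\label{sec:stars}

\begin{proposition}\label{prop:stars}
There is an algorithm $\A_1$ of cost at most $e^{C\Lambda}$ with the following property. Let its
input be a Poisson multiset of proper clauses on $n$ variables, of mean size $\alpha_1n$. With
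probability at least $1-Ce^{-\Lambda}$, it returns an assignment for which some set of at most $5w$
variables meets every violated clause.
\end{proposition}

Let $\gamma_1$ be the intensity of the input, and let $\gamma=\epsilon\gamma_1$. We first turn $\A$
into a checked solver $\A_0$ on $[N]$. Given a multiset $H$, add a Poisson multiset of intensity
$\gamma$. Pad the result with uniform clauses to size $\lfloor\beta N\rfloor$, and fail if it is
already larger. Apply a uniformly random reordering of the clauses, renaming of the variables and
flipping of signs. Run $\A$, undo the renaming and flipping, and return the assignment if it
satisfies $H$. In law, $\A_0$ commutes with renaming variables and flipping signs.

Suppose $H$ is Poisson of intensity $\gamma_1+\gamma$. By the choice of $\epsilon$, the padding is
possible with probability at least $1/2$, and then $\A$ receives a copy of $F_N(\beta)$. Given that
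formula and the positions of the padding, each other clause lies outside $H$ independently with
probability $\epsilon/(1+2\epsilon)$. So $\A_0$ succeeds with probability at least
\begin{equation}\label{eq:start}
  \tfrac12\,p\,\bigl(\epsilon/(1+2\epsilon)\bigr)^{\nu}\ge e^{-C\Lambda}.
\end{equation}

Put $v_0=\lfloor\epsilon n/2\rfloor$, and identify the variables of the input with
$v_0+1,\dots,v_0+n$. For $v$ in this range, the \emph{star} of $v$ is a Poisson multiset of
intensity $\gamma_1$ on the clauses whose largest variable is $v$. Its clauses that avoid $[v_0]$
come from the input, and the algorithm draws the others itself. The stars are independent. Listed
in random order, a star is a sequence of independent uniform clauses, whose length is Poisson with
mean $\lambda\le C$. The literal on $v$ is the \emph{head} of such a clause, and the other $k-1$
literals form its \emph{tail}. Since $v>v_0$, a tail literal lies in a given set of $f$ literals
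with probability at most $Cf/n$, even given the rest of its clause.

Let $R$ be Poisson of intensity $\gamma$ on all proper clauses on $[N]$. Let $R_v$ be Poisson of
intensity $\gamma_1$ on those whose largest variable is not in $(v_0,v]$. For a state on $[v]$, put
\[
  h_v(I,E)=\Pr\bigl[\A_0(I+R+R_v)\text{ returns an assignment that makes $E$ true}\bigr].
\]
This is a value in the sense of Definition~\ref{def:force} with $V=[v]$: regard $R_v$, and the
clauses of $R$ that are not inside $[v]$, as coins of the solver. By~\eqref{eq:start},
$h_{v_0}(\emptyset,\emptyset)\ge e^{-C\Lambda}$.

The algorithm starts from $(\emptyset,\emptyset)$ and treats $v=v_0+1,\dots,v_0+n$ in turn. Let
$(I,E)$ be the current state, which is on $[v-1]$. For a sequence $Q$ of clauses with largest
variable $v$, put
\[
  X(Q)=h_v(I+Q,E)/h_{v-1}(I,E).
\]
Call $Q$ \emph{good} if the table entry of $X(Q)$ lies in $[0.9,1.1]$, and \emph{bad} otherwise.
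Call it \emph{critical} if it is bad, and deleting any one or two of its clauses makes it good. To
\emph{force a tail} is to force its first literal that is not frozen, with respect to $h_v$. This
fails if the whole tail is frozen. To \emph{abandon} $v$ is to keep the state $(I,E)$.

Let $S$ be the star of $v$. If $|S|>4\Lambda$, abandon $v$. Otherwise, if $S$ is good, move to
$(I+S,E)$. If it is bad, delete one or two clauses at a time, keeping it bad, until a critical
subsequence $Q$ remains. We show below that $Q$ is not empty. Let $c$ be its last clause and $c'$
the one before, if there is one. Use the first of the following plans that succeeds.
\begin{enumerate}[label=(\Alph*)]
\item From $(I+Q-c,E)$, force the tail of $c$.
\item If $|Q|\ge2$: from $(I+Q-c-c',E)$, force the first literal of $c$ that is not frozen, and
  then force the tail of $c'$.
\item Try each of the two literals $a$ on $v$: from $(I,E\cup\{a\})$, force in turn the tails of
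  the clauses of $Q$ whose head is not $a$.
\end{enumerate}
Then force in turn the tails of the deleted clauses, in their order in $S$. If every plan fails, or
one of these last steps fails, abandon $v$. Unless $v$ is abandoned, each clause of $S$ now belongs
to $I$ or has a literal in $E$.

\begin{lemma}[One variable]\label{lem:step}
Let $u=1+\log(1/h_{v-1}(I,E))$ and $\kappa=u/n$. Suppose that $u\le C_1\Lambda$ for a constant
$C_1$. Let $(I',E')$ be the next state, and put $\Gamma=h_{v-1}(I,E)/h_v(I',E')$. Then
\[
  \E\,\Gamma\le1+C\kappa,\qquad \Pr[v\text{ is abandoned}]\le C\kappa^{4/3},
\]
where $C$ does not depend on $C_1$.
\end{lemma}

\begin{proof}
By the choice of $x_0$, we may assume that $\kappa$ is as small as we wish.

\emph{Bad stars are rare.} Since $R_{v-1}$ has the law of $R_v+S$, we have $\E X(S)=1$. For
$v'\in[v,N]$, let $S_{v'}$ consist of the clauses of $R_{v-1}$ that have one variable equal to $v'$
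and the others in $[v-1]$. These multisets are independent, and there are at least $\epsilon n/2$
of them. Condition on the event that defines $h_{v-1}(I,E)$. This changes their joint law by
relative entropy at most $u$. By the symmetry of $\A_0$, it changes all their marginal laws by the
same relative entropy. For $S_v$ the new density is $X$. Superadditivity gives
\begin{equation}\label{eq:kl}
  \E\,\phi(X(S))\le C\kappa,\qquad\text{and hence}\qquad \Pr[S\text{ is bad}]\le C\kappa .
\end{equation}
The star is empty with probability $e^{-\lambda}$, so the empty sequence is good.

\emph{Plans (A) and (B).} Let $Q$ have the law of $S$. A good sequence has $X\in[0.89,1.11]$. If
$Q$ is critical and $|Q|\ge2$, then $Q-c'$ and $Q-c-c'$ are both good. So by
Lemma~\ref{lem:force}(b) the first step of (B) succeeds. If (A) and (B) both fail, there is
therefore a position $i$ in $c$ for which both of the following hold:
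\begin{itemize}
\item $Q-c-c'$ is good, the literal $c_i$ can be forced from $(I+Q-c-c',E)$, and after that the
  tail of $c'$ is frozen;
\item $Q-c$ is good, and the tail of $c$ is frozen at $(I+Q-c,E)$.
\end{itemize}
Condition on $|Q|$, on $Q-c-c'$, and on the positions and signs of the heads. Expose $c_i$, then
the tail of $c'$, and then the rest of $c$. By Lemma~\ref{lem:force}(a) and (c), the first event has
probability at most $C\kappa^{(k-1)/k}$, and it is decided before the last exposure. At least $k-2$
tail literals of $c$ remain, so the second event then has probability at most $C\kappa^{(k-2)/k}$.
Since $2k-3\ge k$, the product is at most $C\kappa$, whatever the value of $|Q|\ge2$.

Put $d(Q)=0$ if (A) or (B) succeeds, and $d(Q)=|Q|$ otherwise. Use~\eqref{eq:kl} when $d(Q)\le1$,
and the last bound when $d(Q)\ge2$. For every constant $C'\ge1$ this gives
\begin{equation}\label{eq:moment}
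  \E\bigl[\one\{Q\text{ critical}\}\,(C')^{d(Q)}\bigr]\le C\kappa .
\end{equation}

\emph{Plan (C).} The variable $v$ does not occur in $(I,E)$, so symmetry gives
$h_v(I,E\cup\{a\})=\frac12h_v(I,E)$. Condition on $|Q|\le4\Lambda$ and on the heads. Each tail is
independent of the state at which it is tried. By Lemma~\ref{lem:force}, it is frozen with
probability at most $C((1+|Q|)\kappa)^{(k-1)/k}$. The two choices of $a$ use disjoint sets of
tails, so they fail independently. Thus (C) fails with probability at most
$C(1+|Q|)^4\kappa^{4/3}$.

\emph{The deleted clauses.} Let $Q'$ be an independent copy of $Q$. For every $f\ge0$, the Poisson
law of the length gives
\begin{equation}\label{eq:split}
  \E\sum_{S'}f(S',S-S')=e^{\lambda}\,\E f(Q,Q'),
\end{equation}
where the sum is over all $2^{|S|}$ subsequences of $S$. So, at the price of a constant factor, we
may treat the critical subsequence and the deleted clauses as $Q$ and $Q'$, on the event that $Q$
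is critical and $|Q|+|Q'|\le4\Lambda$. Given $|Q'|$ and a $Q$ for which some plan succeeds, forcing
the tails of $Q'$ fails with probability at most $C(1+d(Q)+|Q'|)^2\kappa^{2/3}$.
By~\eqref{eq:moment} this contributes $C\kappa^{5/3}$ in total. Also
$\Pr[|S|>4\Lambda]\le Cn^{-4}$. With the bound for (C), this proves the second claim.

\emph{The change in value.} If $v$ is abandoned then $\Gamma=1/X(\emptyset)\le2$. If a plan is used
then $\Gamma\le(3k)^{3+d(Q)+|Q'|}$. Let $\mathcal G$ be the event that $S$ is good and
$|S|\le4\Lambda$. Equations~\eqref{eq:moment} and~\eqref{eq:split} give
$\E[\Gamma\one_{\mathcal G^c}]\le C\kappa$. On $\mathcal G$ we have
$\Gamma+X-2=(X-1)^2/X\le C\phi(X)$, and everywhere $X-2\le\phi(X)$. Therefore
\[
  \E\,\Gamma=1+\E[\Gamma+X-2]\le1+C\,\E\phi(X)+\E[\Gamma\one_{\mathcal G^c}]\le1+C\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stars}]
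Let $u_v=1+\log(1/h_v)$ at the state after step $v$, and stop the analysis when $u_v>C_1\Lambda$.
With $C$ from Lemma~\ref{lem:step}, put $\zeta_v=(1+C/n)^{-(v-v_0)}\in[e^{-C},1]$. Given the past,
Jensen's inequality yields
\[
  \E\,e^{\zeta_vu_v}\le e^{\zeta_vu_{v-1}}(1+Cu_{v-1}/n)^{\zeta_v}\le e^{\zeta_{v-1}u_{v-1}} .
\]
So the stopped process $e^{\zeta_vu_v}$ is a supermartingale. The analysis stops with probability
at most $\exp(u_{v_0}-e^{-C}C_1\Lambda)$. By~\eqref{eq:start} this is at most $e^{-\Lambda}$ if
$C_1$ is large enough. Fix such a $C_1$. Before stopping, $\kappa\le C_1x\log(1/x)$. So the
probability that $5w$ variables are abandoned before stopping is at most
\[
  \binom{n}{5w}\bigl(C(x\log(1/x))^{4/3}\bigr)^{5w}
  \le\bigl(Cx^{1/3}\log^{4/3}(1/x)\bigr)^{5w}\le x^w=e^{-\Lambda}.
\]
After the last step, run $\A_0(I+R+R_{v_0+n})$ independently $\lceil ne^{C_1\Lambda}\rceil$ times,
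and return an output that makes $E$ true. If the analysis did not stop, there is one except with
probability $e^{-n}$. It satisfies every star that was not abandoned. The algorithm reads
polynomially many table entries, so its cost is at most $e^{C\Lambda}$.
\end{proof}

\section*{Closed partial assignments}\label{sec:closed}

Let $F$ be a list of $m$ proper clauses. A \emph{slot} is one of the $km$ positions of a literal in
the list, and $F_s$ is the literal in slot $s$. For a partial assignment $\rho$, let
$|\rho|=|\dom\rho|$. A variable, literal or slot is \emph{free} if its variable is not in
$\dom\rho$. Write $F|\rho$ for the list of clauses that $\rho$ does not satisfy, with their indices
and all their literals. For a set $J$ of free variables, let $m_\rho(J)$ count the clauses of
$F|\rho$ whose free variables all lie in $J$. We use an integer $M$, which is fixed in the next
section.

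\begin{definition}[Closure]
For $0<\theta<1$, a partial assignment $\rho$ with $|\rho|\le M$ is \emph{$\theta$-closed} if
$m_\rho(J)\le\theta|J|$ for every set $J$ of free variables with $|\rho|+|J|\le M$.

Suppose that $\rho$ is $\theta$-closed and $|\rho|<M$. To \emph{$\theta$-set} a free literal $a$,
first extend $\rho$ to $\rho^+$ by making $a$ true. Among the sets $J$ of free variables with
$|\rho^+|+|J|\le M$, take the first, in a fixed order, that maximises $m_{\rho^+}(J)-\theta|J|$.
Extend $\rho^+$ by the first assignment of $J$ that satisfies the clauses counted by
$m_{\rho^+}(J)$.
\end{definition}

If $\rho$ is closed and $|\rho|<M$, every clause of $F|\rho$ has at least two free slots. We call
the last of them its \emph{spare slot}.

\begin{lemma}\label{lem:closure}
Setting a literal is well defined, and the result is $\theta$-closed. If $\rho$ is
$(\theta-\eta)$-closed with $\eta>0$, then $\theta$-setting $q$ literals in turn assigns at most
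$q/\eta$ new variables.
\end{lemma}

\begin{proof}
Consider $i$ of the clauses counted by $m_{\rho^+}(J)$, and suppose that together they contain $j$
variables of $J$. Since $\rho$ is closed, $i\le\theta(j+1)$, and so $i\le j$. By Hall's theorem the
counted clauses have distinct representatives in $J$, so they can all be satisfied. For the result
$\rho'$, and any $J'$ within the size limit, the maximality of $J$ gives
$m_{\rho'}(J')\le m_{\rho^+}(J\cup J')-m_{\rho^+}(J)\le\theta|J'|$.

Comparing $J$ with the empty set shows that $m_{\rho^+}(J)\ge\theta|J|$. Different steps count
different clauses. So the set $J^*$ of all new variables satisfies
$\theta(|J^*|-q)\le m_\rho(J^*)\le(\theta-\eta)|J^*|$, which gives $|J^*|\le q/\eta$.
\end{proof}

To \emph{retire} a spare slot is to $\theta$-set the first free literal of its clause. The clause
is then satisfied without the literal in the retired slot.

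\begin{definition}[Traces and scores]
Fix $\theta$ and $B\ge1$. A \emph{label} consists of a partial assignment $\rho_0$, a length $q$
and, for each $i\le q$, an index $j_i\in\{-1,\dots,i-1\}$ and a set $Z_i$ of at most $B$ clause
indices. A \emph{trace} is a label together with slots $s_1,\dots,s_q$ in distinct clauses
$c_1,\dots,c_q$. It is \emph{valid} for a proper formula $F$ if $\rho_0$ is $\theta$-closed and,
for every $i$:
\begin{enumerate}[label=(\roman*)]
\item $|\rho_{i-1}|<M$, and $s_i$ is a spare slot of $F|\rho_{i-1}$; retiring it gives $\rho_i$;
\item the set $V_i=\dom\rho_{i-1}\setminus\dom\rho_{j_i}$ has at most $B$ elements, where
  $\rho_{-1}$ is empty;
\item $c_i\in Z_i$, or $c_i$ meets $V_i$.
\end{enumerate}
A system of \emph{scores} assigns numbers $\omega_1,\dots,\omega_q\ge0$ to a formula and a trace
valid for it. It is \emph{fair} if the following holds once the trace and the literals outside
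$s_1,\dots,s_q$ are fixed. The score $\omega_i$ is a function of $F_{s_i},\dots,F_{s_q}$ only, and
its sum over the possible values of $F_{s_i}$ is at most $2n$.
\end{definition}

The next lemma is the source of all the small failure probabilities in the repair. Its point is
that closures can be computed without the retired literals. Put $C_0=k+k^2\alpha$.

\begin{lemma}[Scores multiply]\label{lem:trace}
\begin{enumerate}[label=(\alph*)]
\item Suppose a trace is valid for two formulas that differ only in its retired slots. Then they
  have the same $\rho_0,\dots,\rho_q$, and for each $i$ the same clause indices and free slots in
  $F|\rho_i$.
\item Fix a finite set $\mathcal X$ of labels, and fair scores for the traces with these labels.
  Suppose that, for every $F$ in a set $\mathcal B$, some rule produces a valid trace with label in
  $\mathcal X$ and $\prod_i\omega_i\ge e^{G}$. The rule may depend on $F$ in any way. Its only
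  random choices are the slots, and it chooses $s_i$ with conditional probability at most
  $\sqrt{\omega_i}/(C_0B)$. Then
  \[
    \Pr[F_n(\alpha)\in\mathcal B]\le C\,|\mathcal X|\,e^{-G/2}.
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a trace and define its \emph{blind run} from $\rho_0$. At step $i$, it sets the first free
literal of $c_i$ outside the slot $s_i$. It computes $J$ and the assignment of $J$ in the formula
from which all of $c_1,\dots,c_q$ have been deleted. It halts if a step is impossible. The blind
run never reads a retired slot, and it does not read $c_i$ before step $i$.

If the trace is valid, the blind run equals the true run. Indeed, suppose they agree before step
$i$. Then they set the same literal. The true maximiser $J$ counts none of $c_1,\dots,c_i$, which
are satisfied by $\rho^+$. It counts none of $c_{i+1},\dots,c_q$, which are still unsatisfied after
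the step. Deleting these clauses thus preserves the objective at $J$, and raises it nowhere. So $J$
is also the first maximiser in the blind run, and it receives the same assignment. Under $\rho_i$,
the clauses $c_1,\dots,c_i$ are satisfied and the slots $s_{i+1},\dots,s_q$ are free. This
proves~(a).

For (b), fill all slots with independent uniform literals, and write $\hat\E$ for the expectation.
The formula is proper with probability at least $1/C$, and given this it is $F_n(\alpha)$. Fix a
trace, and average $\one\{\text{valid}\}\prod_i\omega_i$ over $F_{s_1}$, then over $F_{s_2}$, and
so on. By fairness the result is at most $1$. It is $0$ unless, in the blind run, every $i$ has
$|V_i|\le B$ and either $c_i\in Z_i$ or $c_i$ meets $V_i$ outside the slot $s_i$.

Now expose the other clauses, and then $c_1,\dots,c_q$ in order. In the blind run, $V_i$ is
determined before $c_i$ is exposed. Hence
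\[
  \hat\E\Bigl[\one\{\text{valid}\}\prod_i\omega_i\Bigr]\le\prod_i\bigl(\one\{c_i\in Z_i\}+kB/n\bigr).
\]
For a fixed label, the right side sums over $s_1,\dots,s_q$ to at most $(C_0B)^q$.

For $F\in\mathcal B$, the rule gives each trace that it can produce probability at most
\[
  (C_0B)^{-q}\prod_i\sqrt{\omega_i}\le e^{-G/2}(C_0B)^{-q}\prod_i\omega_i .
\]
These probabilities sum to $1$. Summing over traces and taking $\hat\E$ gives
$\hat\E\one_{\mathcal B}\le|\mathcal X|e^{-G/2}$.
\end{proof}

\section*{Removing the last violated clauses}\label{sec:repair}

\subsection*{The scales}

At scale $j$ we allow $t_j$ violated clauses. Put
\[
  y_1=x^{1+1/(3k)},\qquad z_j=y_j^{-1/(40k)},\qquad y_{j+1}=y_j/z_j,\qquad t_j=ny_j,\qquad
  \eta_j=\frac1{20j^2},
\]
and let $j_*$ be the first index with $t_{j_*}<1$. Start from $\theta_{j_*}=0.7$ and
$\mu_{j_*}=45w$, and for $j=j_*-1,\dots,1$ put
\[
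  \theta_j=\theta_{j+1}+2\eta_j,\qquad G_j=20\mu_{j+1}\log(1/x),\qquad
  \Delta_j=\frac{2G_j}{\eta_j\log z_j},\qquad \mu_j=\mu_{j+1}+\Delta_j+t_jz_j^9 .
\]
Finally, let $M=\lceil500k\mu_1\rceil$.

We have $\theta_1<0.87$. The numbers $\log z_j$ grow geometrically, with ratio $1+1/(40k)$, from
$\log z_1\ge\log(1/x)/(40k)$. So every $z_j$ is as large as we wish, and $\eta_j\ge2/z_j$. Since
$(1+\frac1{3k})(1-\frac1{4k})>1$, we have $\sum_jt_jz_j^{10}\le w$. The ratios
$\Delta_j/\mu_{j+1}$ are at most $Cj^2(1+\frac1{40k})^{-j}$, which is summable. It follows that
\begin{equation}\label{eq:scales}
  M\le Cw,\qquad \sum_{j<j_*}\bigl(\Delta_j\log(4en/\Delta_j)+t_jz_j^{10}\bigr)\le C\Lambda,
\end{equation}
with constants that depend only on $k$.

For a set $W$ of variables, let $m(W)$ count the clauses of $F$ inside $W$, and let $F-W$ be the
list of the clauses that do not meet $W$, with their indices. Let $\gamma'$ be the intensity that
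gives a Poisson multiset of proper clauses on $[n]$ the mean size $\alpha_1n-m$.

Define a checked solver $\A_W$ on $[n]\setminus W$ as follows. Given $H$, complete $F-W$ to $m$
clauses by drawing uniform proper clauses that meet $W$. Add $H$, and a Poisson multiset of
intensity $\gamma'$ on the proper clauses that meet $W$. Run $\A_1$, and return its output if that
satisfies $H$ and $F-W$. Let $h_W$ be the value function of $\A_W$ at intensity $\gamma'$. It
depends on $F$ only through $F-W$.

\begin{lemma}\label{lem:typical}
With probability at least $1-Ce^{-\Lambda}$, the formula $F=F_n(\alpha)$ has a set $U$ of at most
$5w$ variables such that every $W$ with $|W|\le M$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $m(W)\le0.6|W|+w$;
\item at most $C\Lambda$ slots have their variable in $W$;
\item if $W\supseteq U$, then $h_W(\emptyset,\emptyset)\ge e^{-C\Lambda}$.
\end{enumerate}
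\end{lemma}

\begin{proof}
A clause lies inside $i$ given variables with probability at most $(i/n)^3$. So (a) fails with
probability at most $\sum_{i=1}^M(en/i)^i(Ci^2/n^2)^{0.6i+w}\le x^w$. There are at most
$e^{C\Lambda}$ sets $W$. For each of them, the exponential of the count in (b) has mean at most
$e^{CM}$. Markov's inequality and a union bound give (b).

For (c), let $R$ be Poisson of intensity $\gamma'$ on $[n]$. Compare $F+R$ with the input of
Proposition~\ref{prop:stars}. Given their sizes, the two have the same law. The ratio of the
probabilities of a given size is largest at $\lfloor\alpha_1n\rfloor$, where it is at most $C$ by
Stirling's formula. So the proposition also holds for $F+R$.

Let $f(F,W)$ be the probability, given $F$, that $\A_1(F+R)$ satisfies every clause of $F+R$ that
does not meet $W$. This is increasing in $W$. Except with probability $Ce^{-\Lambda}$ over $F$, the
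conclusion of the proposition has conditional probability at least $1/2$. Then some $U$ of size at
most $5w$ has $f(F,U)\ge\frac12e^{-5\Lambda}$. By construction,
\[
  h_W(\emptyset,\emptyset)=\E[f(F,W)\mid F-W].
\]
So for each $W$ and $s$, the event $f(F,W)>e^{s}h_W(\emptyset,\emptyset)$ has probability at most
$e^{-s}$. Take $s=C\Lambda$ and a union bound over $W$.
\end{proof}

Call such a formula \emph{typical}, and fix a set $U$ for each typical formula. A \emph{procedure}
is a randomised algorithm that takes a partial assignment $\rho$ and a list of indexed clauses. It
reads only the clauses that $\rho$ does not satisfy, and returns a total assignment that extends
$\rho$. Where the instructions below cannot be carried out, it returns $\rho$ extended by zeros.

We construct procedures $P_1,\dots,P_{j_*}$ and numbers $b_1,\dots,b_{j_*}$. Say that $P_j$
\emph{works} on a typical $F$ if the following holds for every $\theta_j$-closed $\rho$ with
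$U\subseteq\dom\rho$ and $|\rho|\le\mu_j$: with probability at least $e^{-b_j}$, the assignment
$P_j(\rho,F)$ violates at most $t_j$ clauses of $F$. In what follows, to \emph{guess} is to choose
uniformly at random.

\subsection*{The first scale}

On input $\rho_0$, the procedure $P_1$ guesses an extension $\rho$ with $|\rho|\le M$, and puts
$W=\dom\rho$. The \emph{active} slots are the spare slots of the clauses of $F|\rho$ that meet $W$.
Starting from the empty state of $\A_W$, it goes through the active slots in order. It forces the
literal in each slot, and skips the slot if that literal is frozen. At the final state $(I,E)$, it
runs $\A_W$ once on $I$ plus a Poisson multiset of intensity $\gamma'$. It overwrites the output
with $\rho$ on $W$.

\begin{lemma}\label{lem:first}
For some $b_1\le C\Lambda$, the probability that $F_n(\alpha)$ is typical and $P_1$ does not work
on it is at most $Ce^{-2\Lambda}$.
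\end{lemma}

\begin{proof}
Choose $B=C\Lambda$ at least as large as $M$ and the bound in Lemma~\ref{lem:typical}(b). Let $F$
be typical, and let $\rho$ be closed, with $U\subseteq\dom\rho$ and $|\rho|<M$. There are at most
$B$ active slots. By Lemmas~\ref{lem:typical}(c) and~\ref{lem:force}(a), all the states visited
have value at least $e^{-C\Lambda}$. So we can fix $b_1\le C\Lambda$ such that, with probability at
least $e^{-b_1}$, the procedure guesses $\rho$ and violates only the clauses of skipped slots.

For an active slot $s$, let $\Fr_s$ be the set of literals that are frozen when $s$ is reached.
Give $s$ the score $\omega_s=2n\one\{F_s\in\Fr_s\}/|\Fr_s|$, with $0/0=0$. The set $\Fr_s$ depends
only on $F-W$ and the literals in earlier active slots. By Lemma~\ref{lem:trace}(a), it therefore
depends neither on $F_s$ nor on the literals retired earlier. So the scores are fair. By
Lemma~\ref{lem:force}(c), a skipped slot has $\omega_s\ge(n/\Lambda)^{1/k}/C\ge x^{-0.9/k}$.

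Suppose that $P_1$ fails to work at $\rho_0$. Then every closed extension $\rho$ with $|\rho|<M$
has more than $t_1$ skipped slots. Hence
\[
  \sum_s\sqrt{\omega_s}\ge w\,x^{1/(3k)-0.45/k}\ge C_0B .
\]
Starting from $\rho_0$, retire a slot chosen with probability proportional to $\sqrt{\omega_s}$,
using $\theta=0.97$. Repeat until the product of the scores reaches $e^G$, where
$G=20\mu_1\log(1/x)$. This takes $q\le40k\mu_1$ steps. By Lemma~\ref{lem:closure},
$|\rho|\le\mu_1+400k\mu_1<M$ throughout.

The trace is valid with $j_i=-1$ and $Z_i=\emptyset$. Its label is determined by $\rho_0$ and $q$,
so there are at most $(2en/\mu_1)^{\mu_1}\cdot40k\mu_1\le e^{G/5}$ labels.
Lemma~\ref{lem:trace}(b) gives the claim.
\end{proof}

\subsection*{From one scale to the next}

The solver $\A_W$ may leave a fraction of about $x^{1/k}$ of the literals frozen, which is too many
for the smaller scales. We replace it by $P_j$ itself. Because $P_j$ works at every small closed
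extension, it can be made to satisfy many random literals.

Fix $j<j_*$. We drop the subscript $j$ from $t,y,z,\eta,G,\Delta$, and put $B=tz$. Recall that
$t\ge1$ and $\log(1/y)=40k\log z$. On input $(\rho_0,F)$, the procedure $P_{j+1}$ does the
following.
\begin{enumerate}[label=(\arabic*)]
\item Guess extensions $\rho_0\subseteq\bar\rho\subseteq\rho$ with $|\rho|\le|\rho_0|+\Delta$, an
  extension $\rho'$ of $\bar\rho$ by at most $tz^9$ variables, and a set $Y$ of at most $2B$ slots.
\item Let $H=F|\bar\rho$. Form $H^Y$ by redrawing the slots of $H$ that lie in $Y$, independently
  and uniformly among the $2n$ literals.
\item Run $P_j(\rho',H^Y)$, and overwrite its output with $\rho$ on $\dom\rho$.
\end{enumerate}
Put $b_{j+1}=b_j+\Delta\log(4en/\Delta)+tz^{10}$.

\begin{lemma}\label{lem:next}
The probability that $F_n(\alpha)$ is typical, $P_j$ works on it and $P_{j+1}$ does not is at most
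$Ce^{-2\Lambda}$.
\end{lemma}

\begin{proof}
Let $F$ be such a formula, and let $P_{j+1}$ fail to work at $\rho_0$. We describe a rule for
Lemma~\ref{lem:trace}(b), with $\theta=\theta_{j+1}+\eta$. It retires only slots of score at least
$z$, and it stops when the product of all the scores reaches $e^G$. Since $G\ge\log n\ge\log z$, it
retires $q\le2G/\log z$ slots. By Lemma~\ref{lem:closure}, it assigns at most $\Delta$ new
variables. The rule proceeds in \emph{rounds}.

\emph{The start of a round.} Let $\bar\rho$ be the current partial assignment, and let
$H=F|\bar\rho$. Take a set $Z$ of at most $t$ clause indices, a list $H'$ with the same indices as
$H$, and a multiset $D$ of literals that are free under $\bar\rho$. Put $g_Z(H',D)=1$ if some
extension $\rho'$ of $\bar\rho$ by at most $tz^9$ variables has the following two properties, and
$g_Z(H',D)=0$ otherwise:
\begin{itemize}
\item $\rho'$ makes every literal of $D$ true;
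\item with probability at least $e^{-b_j}y^{2t}$, the output of $P_j(\rho',H')$ satisfies every
  clause of $H'$ outside $Z$.
\end{itemize}
Now let $D$ be a Poisson multiset on the literals free under $\bar\rho$, of mean size $tz^8$. For a
set $Y$ of slots and a multiset $E$ of such literals, put
\[
  h(Y,E)=\E\,g_Z(H^Y,E+D),\qquad h(Y)=h(Y,\emptyset).
\]

We claim that $h(\emptyset)\ge y^{3t}$ for some $Z$. With probability at least $1/2$ we have
$|D|\le2tz^8$. In that case, draw the literals of $D$ one at a time, and $\theta_j$-set each of
them. By Lemma~\ref{lem:closure}, this assigns at most $2tz^8/\eta\le tz^9$ variables. At least
$n/2$ variables are free under $\bar\rho$. So the probability that every literal is still free when
it is drawn is at least $(1-2yz^9)^{2tz^8}\ge e^{-t}$.

The resulting $\rho'$ is $\theta_j$-closed, its domain contains $U$, and $|\rho'|\le\mu_j$. There
are at most $(em/t)^t\le y^{-2t}$ sets $Z$. Since $P_j$ works on $F$, one of them has
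$g_Z(H,D)=1$. Averaging over $D$, some $Z$ has $h(\emptyset)\ge\frac12e^{-t}y^{2t}\ge y^{3t}$. The
rule uses the first such $Z$ throughout the round.

\emph{The scores.} Suppose that the round has so far retired the set $Y_0$ of slots, and has
reached $\rho$. Let $V=\dom\rho\setminus\dom\bar\rho$. The \emph{active} slots $s^1,\dots,s^l$ are
the spare slots, in order, of the clauses of $F|\rho$ that lie in $Z$ or meet $V$. Put
$Y_i=Y_0\cup\{s^1,\dots,s^i\}$. Starting from $E_0=\emptyset$, let
\[
  \Fr_i=\bigl\{a\text{ free under }\bar\rho:\ h(Y_l,E_{i-1}+a)<\tfrac34h(Y_l,E_{i-1})\bigr\}.
\]
If $F_{s^i}\in\Fr_i$, call $s^i$ \emph{skipped} and put $E_i=E_{i-1}$. Otherwise put
$E_i=E_{i-1}+F_{s^i}$. With $0/0=0$, the score of $s=s^i$ is
\begin{equation}\label{eq:score}
  \omega_s=\frac13\left(\frac{h(Y_0)}{h(Y_0\cup\{s\})}+\frac{h(Y_{i-1})}{h(Y_i)}
  +\frac{2n\one\{F_s\in\Fr_i\}}{|\Fr_i|}\right).
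\end{equation}

The label records the start of each round, through the indices $j_i$, and its set $Z$. We check
that the scores are fair. Fix the trace and the literals outside its retired slots. By
Lemma~\ref{lem:trace}(a), this fixes $\bar\rho$, $\rho$, the indices of $H$ and the active slots.
Clauses retired in earlier rounds are absent from $H$, and slots retired earlier in this round are
redrawn in every term. So $\omega_s$ does not depend on any literal retired earlier. In the first
two terms of~\eqref{eq:score}, the denominator is the average of the numerator over the $2n$ values
of $F_s$. In the third, $\Fr_i$ does not depend on $F_s$. So each term sums to at most $2n$.

\emph{The rule.} End the round, and start a new one, if the product of its scores has reached
$y^{-10t}$, or if $|V|>B$, or if $l>B$. None of these holds at the start of a round. Otherwise,
call an active slot \emph{heavy} if $\omega_s\ge z$. We show next that
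\begin{equation}\label{eq:heavy}
  \sum_{s\text{ heavy}}\sqrt{\omega_s}\ge C_0B .
\end{equation}
The rule retires a heavy slot, chosen with probability proportional to $\sqrt{\omega_s}$.

\emph{Proof of~\eqref{eq:heavy}.} Suppose that it fails. Each score $\omega$ collected in this
round is at least $z$, so $3\omega\le\omega^2$. Their product is below $y^{-10t}$. The first term
of~\eqref{eq:score} then gives $h(Y_0)\ge y^{20t}h(\emptyset)\ge y^{23t}$. Also
$|Y_0|\le400kt\le B$, so $|Y_l|\le2B$. A heavy slot has $\log(3\omega_s)\le\sqrt{\omega_s}$, so the
second term of~\eqref{eq:score} gives
\[
  \log\frac{h(Y_0)}{h(Y_l)}\le\sum_s\log(3\omega_s)\le B\log(3z)+C_0B .
\]
Each literal added to $E_i$ multiplies the value by at least $3/4$. Altogether,
$h(Y_l,E_i)\ge e^{-tz^2}$ for every $i$.

The intensity of $D$ is at least $tz^8/(2n)$. So Lemma~\ref{lem:budget} gives
$|\Fr_i|\le60nz^{-6}$. A skipped slot therefore has $\omega_s\ge z^6/90$, and is heavy.
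As~\eqref{eq:heavy} fails, the number of skipped slots is at most
$\sqrt{90}\,C_0Bz^{-3}\le t/z=t_{j+1}$.

The function $g_Z$ is decreasing in its second argument. So $g_Z(H^{Y_l},E_l)=1$ with probability
at least $e^{-tz^2}$ over the redrawn slots. In that case, for some $\rho'$ and with probability at
least $e^{-b_j}y^{2t}$, the output $\sigma$ of $P_j(\rho',H^{Y_l})$ extends $\bar\rho$, makes $E_l$
true, and satisfies $H^{Y_l}$ outside $Z$. Overwrite $\sigma$ with $\rho$, and consider a clause of
$F|\rho$.
\begin{itemize}
\item If it is outside $Z$ and does not meet $V$, then none of its slots was redrawn, and
  overwriting changed none of its variables. So it is satisfied.
\item Otherwise its spare slot is active. Unless that slot was skipped, its literal lies in $E_l$
  and is free under $\rho$. So that literal is true.
\end{itemize}
Thus at most $t_{j+1}$ clauses of $F$ are violated. The procedure $P_{j+1}$ has at most
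\[
  (4en/\Delta)^{\Delta}\,(2e/y)^{tz^9}\,(ekm/(2B))^{2B}
\]
possible guesses. Combining these bounds, it returns such an assignment with probability at least
$e^{-b_{j+1}}$. This contradicts the choice of $\rho_0$, and proves~\eqref{eq:heavy}.

\emph{The number of labels.} There are at most $(2en/\mu_{j+1})^{\mu_{j+1}}\le e^{G/10}$ choices of
$\rho_0$. There are at most $2^{2G/\log z}\le e^{G/20}$ choices of $q$ and its division into
rounds. Each round has at most $y^{-2t}$ choices of $Z$, so it remains to count the rounds.
\begin{itemize}
\item Before the last round, at most $G/(10t\log(1/y))$ rounds end because of their scores. They
  contribute a factor of at most $e^{G/5}$.
\item If a round ends because $|V|>B$ or $l>B$, then $V$ has more than $B$ variables or occupies
  more than $B/2$ slots. The sets $V$ of different rounds are disjoint, and their union has at most
  $M$ elements. By Lemma~\ref{lem:typical}(b), there are at most $C\Lambda/B$ such rounds.
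  Together with the last round, they contribute at most
  $\exp\bigl(C\Lambda(\log z)/z+2t\log(1/y)\bigr)\le e^{G/20}$. Here we used $tz^{10}\le w$.
\end{itemize}
So the labels lie in a fixed set of size at most $e^{0.4G}$. By Lemma~\ref{lem:trace}(b), the
probability in question is at most $Ce^{-G/10}\le Ce^{-2\Lambda}$.
\end{proof}

\subsection*{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
First test, by exhaustive search, the subformula inside each set of at most $45w$ variables. If one
is unsatisfiable, return it. Otherwise, for each partial assignment $\rho$ with $|\rho|\le45w$, run
$P_{j_*}(\rho,F)$ independently $\lceil ne^{b_{j_*}}\rceil$ times. Return an output that satisfies
$F$ if there is one, and \textsc{fail} if not. By~\eqref{eq:scales}, $b_{j_*}\le C\Lambda$. Each
run makes one call to $P_1$ and polynomially many other steps. So the cost is at most
$e^{C\Lambda}$.

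We have $j_*\le n\le e^\Lambda$. By Lemmas~\ref{lem:typical}--\ref{lem:next}, except with
probability $Ce^{-\Lambda}$, the formula is typical and $P_{j_*}$ works on it. Take such a formula.
Among the sets $W\supseteq U$ with $|W|\le M$, choose one that maximises $m(W)-0.7|W|$. Comparing
it with $U$, and using Lemma~\ref{lem:typical}(a),
\[
  -3.5w\le m(W)-0.7|W|\le w-0.1|W| .
\]
So $|W|\le45w$. If the first test returned nothing, some assignment $\rho$ of $W$ satisfies all the
clauses inside $W$. It is $0.7$-closed, because $m_\rho(J)\le m(W\cup J)-m(W)\le0.7|J|$ by
maximality. Since $t_{j_*}<1$, each run of $P_{j_*}(\rho,F)$ finds a solution with probability at
least $e^{-b_{j_*}}$. All these runs fail with probability at most $e^{-n}$.
\end{proof}

\begin{remark}[The answer is usually a solution]\label{rem:sat}
By Hall's theorem, an unsatisfiable formula has a set of variables that contains more clauses than
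variables. So $F_n(\alpha)$ has an unsatisfiable subformula on at most $45x_0n$ variables with
probability at most $\sum_{i\le45x_0n}(en/i)^i(Ci^2/n^2)^i=O(1/n)$. Under the hypothesis of
Theorem~\ref{thm:scale}, its algorithm therefore returns a solution with probability $1-O(1/n)$.
\end{remark}

\section*{Consequences for random formulas}\label{sec:cons}

\begin{corollary}[One algorithmic threshold]\label{cor:threshold}
Fix $k\ge3$, and consider three properties of a density $\alpha$. Algorithms may be randomised.
\begin{enumerate}[label=(\roman*)]
\item For some $c$, a polynomial-time algorithm is an $(n^{-c},c\log n)$-solver for $F_n(\alpha)$
  for all large $n$.
\item A polynomial-time algorithm finds a solution of $F_n(\alpha)$ with probability $1-o(1)$.
\item $F_n(\alpha)$ is satisfiable with probability $1-o(1)$, and an algorithm that solves or
  refutes every formula runs in average polynomial time on $F_n(\alpha)$.
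\end{enumerate}
At each density, (iii) implies (ii), and (ii) implies (i). Property (i) at $\beta$ implies (iii) at
every $\alpha<\beta$. So the three sets of densities have the same supremum.
\end{corollary}

\begin{proof}
By Markov's inequality, stopping the algorithm in (iii) after a suitable polynomial time
gives~(ii). Clearly (ii) implies (i). Assume (i) at $\beta$. Integrating the tail bound in
Theorem~\ref{thm:main} gives $\E[\text{cost}^{1/(2C)}]\le2(n2^\nu/p)^{1/2}$, which is polynomial in
$n$. Each call takes polynomial time. By Jensen's inequality, a small enough power of the running
time has mean $O(n)$. Satisfiability follows from Remark~\ref{rem:sat}.
\end{proof}

For $k=3$, the algorithms of~\cite{KKL06,HS03} find a solution in polynomial time, with probability
bounded away from zero, at densities below $3.52$. Their analyses use numerical solutions of
differential equations. For large $k$, the algorithm of~\cite{Coj10} does so with probability
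$1-o(1)$ below $(1-\epsilon_k)2^k\log k/k$, where $\epsilon_k\to0$. So property (iii) holds
throughout both ranges.

\begin{corollary}[Exact and approximate search]\label{cor:gap}
Fix $k\ge3$, $\alpha<\beta$ and $c>0$. Suppose that no algorithm with running time $2^{cn}$ finds a
solution of $F_n(\alpha)$ with probability $1-o(1)$. Then for some $c'>0$, no algorithm with
running time $2^{c'n}$ is a $(2^{-c'n},c'n)$-solver for $F_n(\beta)$ for all large $n$.
\end{corollary}

\begin{proof}
Take $w=\lfloor c''n\rfloor$, with $c''$ so small that the cost in Theorem~\ref{thm:scale} is at
most $2^{cn/2}$. If $c'$ is small enough, such a solver has $\nu+\log(1/p)\le\Lambda$, and each
call takes time at most $2^{cn/3}$. Remark~\ref{rem:sat} gives a contradiction.
\end{proof}

A \emph{trial} in the sense of~\cite{Dia26} assigns the variables in random order, from estimated
conditional marginals, with a sound propagation rule, in polynomial time. Its quantity $K(F)$ is
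the expected sum, along the run that follows a uniform solution, of the Kullback--Leibler
divergences in bits between the true and the estimated marginals. The success bound of~\cite{Dia26}
says that the trial finds a solution of a satisfiable $F$ with probability at least $2^{-K(F)}$.

\begin{corollary}[Decimation]\label{cor:K}
Fix $k\ge3$, $\alpha<\beta$ and a trial. Suppose that for all large $n$, with probability at least
$p_n$, the formula $F_n(\beta)$ is satisfiable and has $K\le K_n$.
\begin{enumerate}[label=(\alph*)]
\item If $K_n+\log(1/p_n)=O(\log n)$, then property (iii) holds at $\alpha$.
\item If $K_n+\log(1/p_n)=o(n)$, then a solution of $F_n(\alpha)$ can be found in time $2^{o(n)}$
  with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The trial is a $(p_N2^{-K_N},0)$-solver for $F_N(\beta)$. For (a), use
Corollary~\ref{cor:threshold}. For (b), use Theorem~\ref{thm:main} with $\delta=1/n$, and
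Remark~\ref{rem:sat}.
\end{proof}

In particular, the conjecture of~\cite{Dia26} would give errorless average polynomial time for
random 3-SAT at every density below the satisfiability threshold.

\begin{remark}[Without a time limit]
Let $\alpha$ be below the satisfiability threshold, take $\beta$ between the two, and let $\A$ be
exhaustive search. Theorem~\ref{thm:scale} then gives, for all $1\le w\le x_0n$,
\[
  \Pr\bigl[F_n(\alpha)\text{ is unsatisfiable, but every subformula on at most $45w$ variables is
  satisfiable}\bigr]\le C(w/n)^w .
\]
For $w$ linear in $n$ this is exponentially small. Scott and Sorkin~\cite{SS10} proved such bounds
below the pure literal threshold, and asked what happens between that and the satisfiability
threshold.
\end{remark}

\section*{Conclusion and future work}\label{sec:future}

\emph{Findings.} For random $k$-SAT with $k\ge3$, an arbitrarily small loss in density turns a weak
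solver into an errorless one. The cost is polynomial in the inverse success probability and
exponential in the number of violated clauses. A proof that a polynomial-time heuristic succeeds
with inverse-polynomial probability is thus enough for average polynomial time at every lower
density. The width $k\ge3$ is used in two places: in the probabilities that the plans of
Lemma~\ref{lem:step} fail, and in the local sparsity that leaves every clause a spare slot.

\emph{Further work on the reduction.} We do not know whether the loss in density can be removed,
or whether the exponent can be made small enough to give expected polynomial time. It would also be
of interest to carry the errorless guarantee over to colouring and other constraint problems.

\emph{Further work on sampling.} The reduction keeps no control of the law of the solution that it
returns. Whether a logarithmic bound on $K$ for a small fraction of formulas gives a logarithmic
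bound for almost all formulas at lower densities remains open.

\end{document}
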